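# Evolutionary Dynamics in Finite-state Mean Field Games: Congestion Games Emulate Every Static Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedroso, Agazzi, Heemels and Salazar introduced an evolutionary model in which each player carries a Markov state and revises a policy. They proposed the mixed stationary Nash equilibrium (MSNE) as its outcome. We show that, even in congestion games, the MSNE does not restrict the long-run behavior of this model. Fix any imitative, excess payoff or pairwise comparison protocols, any continuous static game $G$, any $\varepsilon>0$, and any sufficiently large action rate. We construct a congestion game with strictly decreasing rewards and a unique MSNE in which, from an open set of initial conditions, all but a fraction $\varepsilon$ of the players evolve forever as if playing $G$. The payoff error averages at most $\varepsilon$ over every unit of time. The rewards are steep and depend on the action rate. We then classify irreducible transition kernels under pairwise comparison protocols. If all policies share one stationary distribution, every potential game converges at every revision rate. Every other kernel supports the same emulation, given weighted resources, a large action rate and a minority that revises quickly.

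**Index Terms:** Evolutionary game theory, mean field games, congestion games, population games, universality.

## I. Introduction

Congestion games are where evolutionary game theory makes its firmest predictions. In a static congestion game with decreasing rewards, the standard families of revision protocols all climb one concave potential [3], [4]. A designer can therefore place the equilibrium at a desirable point without knowing exactly how users revise their choices.

Pedroso et al. [1] extend this framework to players who have an individual state, such as a token balance or a battery level. Players revise policies and keep their state when they do so. The rest points are the MSNE under excess payoff and pairwise comparison protocols. Under a congestion payoff structure, the steady-state game again has a concave potential and unique equilibrium loads. The design of token economies [5] calls for one more conclusion, namely that the population actually goes to this equilibrium.

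**Example 1.** A user of a token scheme may take the fast road today and earn the tokens back tomorrow, or earn first and spend later. Both policies use the fast road half of the time, so its congestion has no bearing on the choice between them. Yet a wave of switching from one policy to the other changes the load on that road for a while, and other users feel it. The switching users influence others without being influenced in return.

The effect in Example 1 is transient, and it is absent from the steady-state game. We show that it can be sustained forever and steered at will.

> A dynamic congestion game can have the steady-state payoffs of one static congestion game and the evolutionary dynamics of another, arbitrary, static game. This is possible however slowly the players revise, provided the rewards may be steep.

### A. State-of-the-art

Part II of the work of Pedroso et al. [2] gives conditions for local and global stability of MSNE. To our knowledge, its global results fix the game and then let revisions become slow. Finite-population approximations of the model are studied in [1], [6]. A related myopic adjustment process for finite-state mean field games is analyzed in [7].

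It is well known that lags can destabilize evolutionary dynamics [8], and that sufficiently cautious revision restores convergence in routing with stale information [9]. Passivity theory gives sufficient conditions for convergence under dynamic payoffs [10], [11]. Discrete-time learning with large steps can be chaotic in routing games [12]. These results concern stability or particular forms of instability. They do not determine which behaviors are possible.

Results showing that a model class permits arbitrary behavior are known for competing species [13], optimal growth [14], and replicator dynamics in matrix games [15]. The last of these uses general payoff matrices. Here the payoffs derive from a concave potential, time is continuous, and the protocol is arbitrary within the families of [1].

Our construction borrows three ideas: approximation by sums of threshold functions [16], the self-oscillating duty-cycle modulator of circuit design [17], and the persistence of attractors along pseudo-trajectories [18].

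### B. Statement of Contributions

- In Section III, we prove that the unweighted congestion games of [1] emulate every continuous static game for all time, from an open set of initial conditions. This holds for all three families of protocols and every sufficiently large action rate.
- In Section IV, we prove a dichotomy for irreducible kernels under pairwise comparison protocols. Either all potential games on the kernel converge, or the kernel supports emulation with weighted resources, a large action rate and a fast-revising minority. We also give a small-gain condition for convergence, which shows that steep rewards are needed for these protocols.
- In Section V, we draw consequences. A policy that is strictly dominant in the steady-state game can be almost entirely abandoned forever, and a unique MSNE can coexist with any finite number of distinct long-run outcomes.

### C. Notation

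We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $\mathbf e_l$ for its vertices. Distributions are row vectors. The maximum norm is $\|\cdot\|$ and the $\ell^1$ norm is $\|\cdot\|_1$. We set $[t]_+=\max(t,0)$.

## II. Model

We use the mean field model of [1], with distributions normalized within each class.

### A. Mean Field Model

- *Population:* There are finitely many classes $c$, with masses $m^c>0$ that sum to one.
- *States and actions:* A player of class $c$ has a state $s$ in a finite set $\mathcal S^c$. At rate $R>0$ she takes an action $a$ from a finite set $\mathcal A^c(s)$ and moves according to the kernel $\phi^c(\cdot|s,a)$.
- *Policies:* A policy $u$ assigns an action to each state. Its generator is $Q^c_u(s,s')=R(\phi^c(s'|s,u(s))-\mathbb 1\{s=s'\})$. Its stationary state and state-action distributions are $\eta^c_u$ and $\nu^c_u$.
- *Distributions:* The state-policy distribution is $\mu^c[s,u]$, and $\mu^c_u=\mu^c[\cdot,u]$. It determines the policy distribution $x^c$ and the state-action distribution $y^c$.
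- *Payoffs:* Given single-stage rewards $r^c(s,a,y)$, the payoff of policy $u$ is $F^c_u(\mu)=\sum_s\eta^c_u(s)\,r^c(s,u(s),y)$.

### B. Evolutionary Dynamics

A player switches from $u$ to $v$ at rate $\rho^c_{uv}=\rho^c_{uv}(F^c(\mu),x^c)\ge0$ and keeps her state. The master equation is

$$\dot\mu^c_u=\mu^c_uQ^c_u+\sum_v\big(\rho^c_{vu}\mu^c_v-\rho^c_{uv}\mu^c_u\big).\tag{1}$$

Summing over states gives

$$\dot x^c=V^c(F^c(\mu),x^c),\qquad V_u(F,x)=\sum_v\big(x_v\rho_{vu}(F,x)-x_u\rho_{uv}(F,x)\big).\tag{2}$$

The revision clock rate of [1] is any upper bound on the total switching rate, and it does not enter (1). A *static game* is a continuous map $G:\Delta_n\to\mathbb R^n$. Its dynamics are $\dot x=V(G(x),x)$.

### C. Equilibria and Payoff Structures

We call $\mu$ *stationary* if $\mu^c_u=x^c_u\eta^c_u$ for all $c,u$. The restriction of $F$ to stationary distributions is the *steady-state game*. An *MSNE* is a stationary $\mu$ at which every policy in use maximizes the payoff of its class.

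A game is a *potential game* if $m^cr^c=\nabla_{y^c}U$ for some function $U(y)$. A *weighted congestion game* has finitely many resources $i$, weights $\omega^c_i(s,a)\ge0$, and strictly decreasing $C^1$ functions $w_i$. Its loads and rewards are

$$\sigma_i=\sum_{c,s,a}m^c\omega^c_i(s,a)\,y^c[s,a],\qquad r^c(s,a,y)=\sum_i\omega^c_i(s,a)\,w_i(\sigma_i).$$

It has the concave potential $U=\sum_i\int_0^{\sigma_i}w_i$. It is *unweighted* if all weights are $0$ or $1$, which is the decreasing rewards congestion structure of [1, Example 2]. A *static congestion game* is the payoff map of an unweighted game with one class and one state.

The next lemma is standard; see [3], and [1] for the unweighted case.

**Lemma 1.** *A weighted congestion game has an MSNE, and all its MSNE have the same loads.*

*Proof.* A maximizer of $U$ over stationary distributions is an MSNE. Adding the equilibrium inequalities of two MSNE gives $\sum_i(\sigma_i-\sigma_i')(w_i(\sigma_i)-w_i(\sigma_i'))\ge0$. Hence $\sigma=\sigma'$. ∎

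### D. Assumptions

The following assumptions hold throughout.

**Assumption 1.** Rewards are $C^1$ in $y$, and each $Q^c_u$ has exactly one recurrent class.

**Assumption 2.** Each protocol is locally Lipschitz, and is Lipschitz in $F$ uniformly in $x$. It belongs to one of the following families.

- *Imitative:* $\rho_{uv}=x_vI_{uv}(F,x)$, where for all $u,v,k$ we have $F_v\ge F_u$ if and only if $I_{kv}-I_{vk}\ge I_{ku}-I_{uk}$.
- *Excess payoff:* $\rho_{uv}=\varrho_v(\hat F)$ with $\hat F_v=F_v-x\cdot F$, where $\varrho(\hat F)\cdot\hat F>0$ whenever $\hat F$ has a positive entry.
- *Pairwise comparison:* $\rho_{uv}=\rho_{uv}(F)$, and it is positive exactly when $F_v>F_u$.

For a class with two policies $0$ and $1$, each of these definitions gives

$$(F_1-F_0)\,V_1(F,x)>0\qquad\text{if }F_1\ne F_0\text{ and }0<x_1<1.\tag{3}$$

## III. Emulation of Static Games

We first define what it means for a dynamic game to have the equilibrium of $H$ and the dynamics of $G$.

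**Definition 1 (Emulator).** Let $H$ be a static congestion game and $G$ a static game, both with $n$ strategies. A game with given protocols is an *$\varepsilon$-emulator of $(H,G)$* if it has a class $0$ with $n$ policies and mass at least $1-\varepsilon$, and the following hold.

1. It has a unique MSNE, and $\|F^0(\mu)-H(x^0)\|\le\varepsilon$ there.
2. There is a relatively open set $\mathcal O$ of initial conditions, on which $x^0$ takes every value in $\Delta_n$, such that every solution of (1) starting in $\mathcal O$ satisfies

$$\int_t^{t+1}\big\|F^0(\mu(t'))-G(x^0(t'))\big\|\,dt'\le\varepsilon\qquad\text{for all }t\ge0.\tag{4}$$

**Theorem 1.** *Fix a protocol $\rho^0$ for $n$ policies and a protocol $\rho^1$ for two policies. For all $H$, $G$ and $\varepsilon>0$ there is $R_0$ with the following property. For every $R\ge R_0$, some unweighted congestion game is an $\varepsilon$-emulator of $(H,G)$ when class $0$ uses $\rho^0$ and all other classes use $\rho^1$. Each other class has five states and two policies. Moreover, $\|F^0(\mu)-H(x^0)\|\le\varepsilon$ at every stationary $\mu$.*

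*Proof.* See Appendix B. ∎

The protocols are fixed before $R$. If their switching rates are bounded, the ratio of the revision rate to the action rate can thus be arbitrarily small. The game is chosen after $R$, so there is no conflict with results that fix the game first.

> Each auxiliary class oscillates between two policies, and $x^0$ sets the duty cycle of the oscillation. As in Example 1, the oscillation loads a resource that both policies use equally in steady state. Class $0$ pays for this load, while the auxiliary class is indifferent to it. These one-way links break the symmetry behind the potential, and finitely many of them approximate $G-H$.

Estimate (4) does not deteriorate with time, so it transfers long-run behavior.

**Corollary 1.** *Let $G$ be Lipschitz and let $X_t$ be the flow of its dynamics under $\rho^0$. Consider a solution of an $\varepsilon$-emulator that starts in $\mathcal O$.*

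1. *For every $T$ there is $C_T$, depending only on $G$, $\rho^0$ and $T$, such that $\|x^0(t+t')-X_{t'}(x^0(t))\|\le C_T\varepsilon$ for all $t\ge0$ and $t'\in[0,T]$.*
2. *Let $A$ be a compact asymptotically stable set of $X$, let $B$ be a compact subset of its basin, and let $N$ be a neighborhood of $A$. If $\varepsilon$ is small enough and $x^0(0)\in B$, then $x^0(t)\in N$ for all large $t$.*

*Proof.* The first statement follows from (2), (4), the Lipschitz property of $V$, and Grönwall's inequality.

For the second, choose $d>0$ so that the closed $d$-neighborhood $A_d$ lies in $N$ and in the basin. Choose $T$ with $X_t(B\cup A_d)\subset A_{d/2}$ for all $t\ge T$, and let $C_{2T}\varepsilon\le d/2$. Applying the first statement at times $0,T,2T,\dots$ gives $x^0(t)\in A_d$ for all $t\ge T$. ∎

## IV. State Dynamics and Convergence

Theorem 1 uses one particular kernel. We now determine which irreducible kernels allow the same phenomenon. In this section all protocols are pairwise comparison protocols.

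**Definition 2.** A kernel is *irreducible* if every $Q_u$ is irreducible. It is *state-neutral* if $\eta_u$ does not depend on $u$. A one-state kernel has both properties.

### A. Convergence

Three constants describe the feedback loop in (1).

- *Responsiveness $K$.* By Assumption 2, $\rho^c_{uv}\le K^c_{uv}[F^c_v-F^c_u]_+$ for some constants $K^c_{uv}>0$. Let $K=\max_{c,u}\sum_{v\neq u}K^c_{uv}$.
- *Steepness $L_r$.* This is a constant with $\|r(y)-r(y')\|\le L_r\sum_cm^c\|y^c-y'^c\|_1$.
- *Mixing time $\tau$.* Let $\Lambda(t)\le1$ be the largest $\ell^1$ operator norm of the maps $d\mapsto d\,e^{tQ^c_u}$ on zero-sum vectors. Let $\tau=\int_0^\infty\Lambda$, which is finite by Assumption 1.

**Theorem 2.** *In a potential game with pairwise comparison protocols, every solution of (1) converges to the set of MSNE if either*

- *(a) all kernels are irreducible and state-neutral, or*
- *(b) $4KL_r\tau<1$.*

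*Proof.* See Appendix C. ∎

Part (b) is a small-gain estimate in the spirit of [2], [9]. It shows that, for these protocols, an emulator that fails to converge must have $L_r\ge1/(4K\tau)$.

### B. Every Other Irreducible Kernel Is Universal

**Theorem 3.** *Let $\phi$ be irreducible and not state-neutral. Fix pairwise comparison protocols $\rho^0$ for $n$ policies and $\rho^1$ for the policies of $\phi$. For all $H$, $G$ and $\varepsilon>0$ there is $R_0$ such that, for every $R\ge R_0$, there are a weighted congestion game and a number $\kappa_0$ with these properties:*

1. *Class $0$ has one state, and every other class has kernel $\phi$.*
2. *For every $\kappa\ge\kappa_0$, the game is an $\varepsilon$-emulator of $(H,G)$ when class $0$ uses $\rho^0$ and the other classes use $\kappa\rho^1$.*

*Proof.* See Appendix D. ∎

**Corollary 2.** *Let $\phi$ be irreducible. Consider all weighted congestion games whose classes have one state or have kernel $\phi$. Convergence of all solutions to the set of MSNE, in all these games, at all action rates and under all pairwise comparison protocols, holds if and only if $\phi$ is state-neutral.*

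*Proof.* Sufficiency is Theorem 2(a). For necessity, apply Theorem 3 to the pair $(H,G)$ of Example 2 below. ∎

Table I collects the results.

**Table I.** Long-run behavior of (1).

| Kernels | Rewards | Protocols | Behavior |
|---|---|---|---|
| Irreducible, state-neutral | Potential | Pairwise, any rate | Convergence |
| Any | Potential, $4KL_r\tau<1$ | Pairwise | Convergence |
| Those of Appendix B | Unweighted congestion | All three families, large $R$ | Emulation |
| Any irreducible, not state-neutral | Weighted congestion | Pairwise, large $R$, fast minority | Emulation |

## V. Illustrative Consequences

**Example 2 (A dominant policy is abandoned).** Take two roads with $H(x)=(2-x_1,-x_2)$, and let $G\equiv(0,1)$. For small $\varepsilon$, policy $1$ is strictly dominant for class $0$ in the steady-state game of Theorem 1. At the unique MSNE of any such emulator, all of class $0$ uses it.

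By (3), the dynamics of $G$ drive every interior point to $x_2=1$. Corollary 1 shows that, for small $\varepsilon$, every solution from $\mathcal O$ with $x^0_2(0)\ge0.01$ eventually satisfies $x_2^0\ge0.99$ forever. This holds for every protocol in the three families.

**Example 3 (One equilibrium, many outcomes).** Take $G(x)=x$. Use the Smith protocol $\rho_{uv}=[F_v-F_u]_+$ or the replicator protocol $\rho_{uv}=x_v[F_v-F_u]_+$. Each vertex of $\Delta_n$ is asymptotically stable. For small $\varepsilon$, the emulator therefore has $n$ nonempty open sets of initial conditions from which class $0$ stays forever near $n$ different policies, although its MSNE is unique.

**Example 4 (Arbitrary vector fields).** Let $Z$ be a Lipschitz vector field tangent to $\Delta_n$ and defined on a compact subset of its interior.

For the replicator protocol, $G_u(x)=Z_u(x)/x_u$ gives $V(G(x),x)=Z(x)$. For the Smith protocol, $V(\cdot,x)$ is the gradient of $\frac12\sum_{u,v}x_u[F_v-F_u]_+^2$. This function is strongly convex on zero-sum vectors, uniformly on the compact set. Hence $V(G(x),x)=Z(x)$ again has a Lipschitz solution $G$.

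Extend $G$ to $\Delta_n$ as a Lipschitz map. Class $0$ then follows $Z$ on that set in the sense of Corollary 1, including near any attractor of $Z$ in its interior.

**Example 5 (Batteries).** The battery kernel of the medium access game in [1] is irreducible. It is not state-neutral, since high power drains a full battery sooner. Theorem 3 applies to this kernel, with weighted congestion rewards in place of the rewards used in [1].

## VI. Conclusion

First, a concave potential and a unique MSNE do not constrain the evolutionary dynamics of a dynamic congestion game. A small minority with individual states can make everyone else behave as in any static game. Second, under pairwise comparison protocols, the irreducible kernels that exclude this possibility are exactly the state-neutral ones. Third, for the other kernels a designer needs quantitative information, such as the bound $4KL_r\tau<1$.

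The emulation results have limits. They hold on an open set of initial conditions, and we do not prove that this set has full measure. The reward functions are nonlinear, steep and of large amplitude, and the number of auxiliary classes depends on $G-H$ and $\varepsilon$. It remains open whether affine rewards suffice, and whether Theorem 3 holds without weights or without a fast minority.

## Appendix

### A. Threshold Functions and Oscillators

**Lemma 2.** *Let $g:\Delta_n\to\mathbb R^n$ be continuous and let $\varepsilon>0$. There are $J\ge1$, numbers $c_j>0$, vectors $\varsigma_j\in\{-1,1\}^n$, affine functions $f_j:\Delta_n\to[-\frac12,\frac12]$, and $\zeta\in(0,\frac14)$ such that, for all $x$,*

$$\Big\|g(x)-\sum_{j=1}^Jc_j\varsigma_j\operatorname{sgn}f_j(x)\Big\|\le\varepsilon,\qquad\sum_{j:\,|f_j(x)|\le2\zeta}c_j\le\varepsilon.$$

*Proof.* The sign vectors span $\mathbb R^n$. By the Stone–Weierstrass theorem, $g$ is within $\varepsilon/2$ of a sum of $N\ge1$ terms $\varsigma e^{\ell(x)}$ with $\ell$ affine. Put $d=\varepsilon/(2N)$. If $\bar kd\ge\max e^\ell$, then

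$$\Big|e^{\ell(x)}-\sum_{k=1}^{\bar k}\tfrac d2\big(1+\operatorname{sgn}(\ell(x)-\log(kd))\big)\Big|\le d.$$

Represent the constants by $f_j\equiv\frac12$, and rescale the other affine functions into $[-\frac12,\frac12]$. The thresholds of each term are distinct. For small $\zeta$, at most one of them per term satisfies $|f_j(x)|\le2\zeta$ at any $x$. Their total weight is then at most $Nd/2\le\varepsilon$. ∎

The next lemma describes a variable $p$ that jumps between two levels $P_+$ and $P_-$, while $q$ integrates it. Since $q$ stays bounded, $p$ must spend most of its time at the level closer to zero.

**Lemma 3.** *Fix $b\in(0,\frac12]$, $\xi\in(0,b/4]$, $\zeta\in(0,\frac14)$, $L\ge1$ and $\Omega\ge32L/(\xi\zeta)$. There are $\gamma\in(0,\xi/32]$ and $M>L$ with the following property.*

*Let $p,q$ be $C^1$ on $[0,\infty)$ and let $f,P_+,P_-$ be $L$-Lipschitz. Assume $|p(0)-P_+(0)|\le\gamma$ and $|q(0)|\le\xi/4$. Suppose that the following hold up to the first time at which $|p|\ge2$ or $|q|\ge3$.*

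- *(H1) $\xi\le\pm P_\pm\le1$. If $f\ge\zeta$, then $P_+\ge b$ and $P_-\ge-2\xi$. If $f\le-\zeta$, then $P_-\le-b$ and $P_+\le2\xi$.*
- *(H2) $|\dot q/\Omega-p|\le\xi/4$.*
- *(H3) $\dot p\le-M$ if $p\ge P_++\gamma$ or if $P_-+\gamma\le p\le q-\gamma$. Also, $\dot p\ge M$ if $p\le P_--\gamma$ or if $q+\gamma\le p\le P_+-\gamma$.*

*Then $|p|<2$ and $|q|\le2$ at all times. In every interval of length one, the set of times with $|f|>2\zeta$ and $p\operatorname{sgn}f>-3\xi/4$ has measure at most $8\xi/b$.*

*Proof.* Put $T_0=16\gamma/(\Omega\xi)+4/M$. Choose $\gamma$ and $M$ so that $T_0(4\Omega/\xi+2)\le\xi/8$. In particular, $2\Omega T_0\le\xi/16$.

We argue up to the exit time in the statement. The bounds obtained will show that it is infinite. Since $M>L$, (H3) gives $P_--\gamma\le p\le P_++\gamma$. Hence $|p|\le1+\gamma$ and $|\dot q|\le2\Omega$.

*High phase.* Suppose $|p-P_+|\le\gamma$ and $-2\le q\le\xi/4$ at some time, as is the case at time zero. Let $t_1$ be the next time at which $p=q+\gamma$. Until then, (H3) keeps $|p-P_+|\le\gamma$, so $\dot q\ge\Omega\xi/2$. Thus $t_1$ is finite, and

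$$P_+(t_1)-2\gamma\le q(t_1)\le1.$$

During this phase $q$ rises by at least $\xi/2$. The phase therefore lasts at least $\xi/(4\Omega)$.

*Jump.* On $[t_1,t_1+T_0]$ we have $7\xi/8\le q\le2$. As long as $p>3\xi/4$, we still have $\dot q\ge\Omega\xi/2$. Using $L\le\Omega\xi/4$, we get

$$p(t)-q(t)\le3\gamma-\tfrac14\Omega\xi\,(t-t_1).$$

This is at most $-\gamma$ once $t-t_1\ge16\gamma/(\Omega\xi)$. By (H3), $p$ reaches $3\xi/4$ within a further time $2/M$.

At or below that level, $p\le q-\gamma$ holds automatically. So $p$ keeps falling at speed at least $M$ until it meets $P_-+\gamma$, which happens by time $t_1+T_0$. At that moment $0\le q\le2$, and a *low phase* begins. It is the mirror image of a high phase.

Phases and jumps therefore alternate forever, and $|q|\le2$. Jumps occupy at most $T_0(4\Omega/\xi+2)\le\xi/8$ of any unit interval. During phases, $|p|\ge3\xi/4$.

*Duty cycle.* Divide a unit interval into equal pieces $I$ with $\zeta/(2L)\le|I|\le\zeta/L$. If $f>2\zeta$ somewhere in $I$, then $f\ge\zeta$ on all of $I$. On such a piece $p\ge-3\xi$, and $p\ge b/2$ during high phases. By (H2),

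$$\int_Ip\le\frac4\Omega+\frac\xi4|I|\le\frac\xi2|I|.$$

Hence high phases occupy at most $7\xi|I|/b$ of $I$. The case $f<-2\zeta$ is symmetric. Summing over the pieces and adding the jumps proves the claim. ∎

**Common setup for Theorems 1 and 3.** It suffices to reach accuracy $6\varepsilon$. Apply Lemma 2 to $G-H$ and put $C=\sum_jc_j$. Given $b$, choose $\xi\le b/4$ with $16C\xi/b\le\varepsilon$. Fix an odd nondecreasing $C^1$ function $S$ with $S=0$ on $[0,\xi/4]$ and $S=1$ on $[\xi/2,\infty)$. Write $x=x^0$.

For each $j\in[J]$ we add an auxiliary class of mass $m$, so $m^0=1-Jm$. We will arrange that

$$F^0_l=H_l(x)-\sum_jc_j\varsigma_{jl}\,S(p_j+d_{jl})+\mathrm{err}_l,\qquad|\mathrm{err}_l|\le2\varepsilon.\tag{5}$$

Whatever the values of $p_j$ and $d_{jl}$, formula (5) bounds $F^0$. By (2), every $f_j(x(t))$ is then $L_0$-Lipschitz, with $L_0$ determined by $H$, $C$, $\varepsilon$ and $\rho^0$.

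Suppose that $p_j$ satisfies the conclusion of Lemma 3 with $f=f_j(x(t))$, and that $|d_{jl}|\le\xi/4$. Then $S(p_j+d_{jl})=-\operatorname{sgn}f_j$ whenever $|f_j|>2\zeta$, outside the exceptional times. Consequently,

$$\int_t^{t+1}\|F^0-G(x)\|\le\varepsilon+2\varepsilon+2C\cdot\frac{8\xi}b+2\varepsilon\le6\varepsilon.\tag{6}$$

The four terms come from Lemma 2, the indices with $|f_j|\le2\zeta$, the exceptional times, and $\mathrm{err}$.

In both constructions, class $0$ uses the resources of $H$, with rewards evaluated at $\sigma/m^0$. Each of its policies also has a private resource with reward zero. We define nonincreasing rewards first, and then subtract $\iota\sigma$ from each, with $\iota>0$, to make them strictly decreasing.

The small parameters $m$, $\theta$ (introduced below), $\iota$, and the radius of $\mathcal O$ are chosen in this order, after the other reward parameters. An error is called *negligible* if these choices make it as small as required, uniformly in time.

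### B. Proof of Theorem 1

*Step 1: Constants.* Take $b=\frac12$. Choose an odd $C^1$ function $\psi$ on $\mathbb R$ with $\psi'>0$ and

$$\psi(\xi)=\tfrac12,\qquad\psi(2\xi)=1-\zeta,\qquad\psi(\tfrac12)=1+\zeta,\qquad\psi(1)=\tfrac32.$$

For class $j$, put $f=f_j(x)$ and $P_\pm=\psi^{-1}(f\pm1)$. These satisfy (H1). Given (5), all three are $L$-Lipschitz in time for some $L\ge1$ independent of $R$.

Set $R_0=32L/(\xi\zeta)$ and fix $R\ge R_0$. Take $\gamma$ and $M$ from Lemma 3 with $\Omega=R$. Put

$$\delta=\frac{\xi}{12},\qquad h=\frac\delta{1+\delta},\qquad\lambda=\frac{\varepsilon h}{4J}.$$

Let $\Theta$ be an odd nondecreasing $C^1$ function equal to $1$ on $[1,\infty)$. An amplitude $\alpha\in(0,\frac18]$ will be chosen in Step 4.

*Step 2: Kernels.* Class $0$ has states $\mathsf O,\mathsf E_1,\dots,\mathsf E_n$. Only $\mathsf O$ offers a choice. There, action $l$ uses the resources of strategy $l$ of $H$ and its private resource. It leads to $\mathsf E_l$ with probability $\theta$, and otherwise back to $\mathsf O$. Each $\mathsf E_l$ leads to $\mathsf O$.

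Policy $l$ has stationary mass $\theta'=\theta/(1+\theta)$ at $\mathsf E_l$. The total mass in the states $\mathsf E_l$ converges monotonically to $\theta'$, whatever the revisions. It also bounds $|y^0[\mathsf O,l]-x_l|$.

Class $j$ has states $\mathsf O,\mathsf A_0,\mathsf A_1,\mathsf B_0,\mathsf B_1$. Only $\mathsf O$ offers a choice. There, action $k\in\{0,1\}$ leads to $\mathsf A_k$ with probability $\delta$, and otherwise to $\mathsf B_k$. Every other state leads to $\mathsf O$ with probability $\delta$, and otherwise to itself. Policy $k$ has stationary masses $h$, $h$ and $h(1-\delta)/\delta$ at $\mathsf O$, $\mathsf A_k$ and $\mathsf B_k$. Both kernels satisfy Assumption 1.

Let $z=x^j_1$, and define $\bar z$ by $\dot{\bar z}=R\delta(z-\bar z)$ with $\bar z(0)=\frac12$. Consider the identities

$$y^j[\mathsf O,1]=hz,\qquad y^j[\mathsf A_1]=h\bar z,\qquad y^j[\mathsf B_1]=\frac{h(1-\delta)}\delta\,\bar z,\tag{7}$$

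together with their analogues for $k=0$, with $1-z$ and $1-\bar z$.

The errors in (7) stay bounded by a constant times their initial size. To see this, note from (1) that $D_k=\mu^j[\mathsf O,k]-hx^j_k$ satisfies

$$\dot D_k=-R(1+\delta)D_k+\rho_{1-k,k}D_{1-k}-\rho_{k,1-k}D_k.$$

So $|D_0|+|D_1|$ does not increase. The errors at $\mathsf A_k$ and $\mathsf B_k$ solve scalar linear equations with decay rate $R\delta$, driven by $D_k$.

Define $p$ and $q$ by $z=\frac12+\alpha p$ and $\bar z=\frac12+\alpha\delta q$. Then $q(0)=0$ and $\dot q=R(p-\delta q)$. This gives (H2).

For each $x\in\Delta_n$, define a reference initial condition as follows. Class $0$ is stationary with policy distribution $x$. Class $j$ has $p=P_+$, state and policy independent, and state distribution $\frac12(\eta^j_0+\eta^j_1)$. Then (7) holds exactly. Let $\mathcal O$ be a small relative neighborhood of these points. On solutions from $\mathcal O$, the errors in (7) are negligible, and so is the deviation from $\theta'$ of the total mass in the states $\mathsf E_l$.

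*Step 3: Resources.* Each class $j$ has its own copy of the resources in Table II.

**Table II.** Resources attached to class $j$. Loads are given up to negligible errors.

| Resource | Used in class $j$ at | Used in class $0$ at | Load of class $j$, divided by $mh$ |
|---|---|---|---|
| self | $(\mathsf O,1)$ | none | $\frac12+\alpha p$ |
| loop | $(\mathsf O,0),\mathsf A_1,\mathsf B_1$ | none | $\frac12+\frac1{2\delta}+\alpha(q-p)$ |
| in$_l$, $l\in[n]$ | $(\mathsf O,0)$ | $(\mathsf O,l)$ | $1-z$ |
| out | $(\mathsf O,1),\mathsf A_0$ | $\mathsf E_l$ with $\varsigma_{jl}=1$ | $1+\alpha(p-\delta q)$ |
| mirror | $(\mathsf O,0),\mathsf A_1$ | $\mathsf E_l$ with $\varsigma_{jl}=-1$ | $1-\alpha(p-\delta q)$ |

With $\hat\sigma=\sigma/(mh)$, their nonincreasing rewards are

$$\begin{aligned}
w_{\rm self}(\sigma)&=-\frac\lambda h\,\psi\Big(\frac{\hat\sigma-1/2}\alpha\Big),\\
w_{\rm loop}(\sigma)&=-\frac\lambda{h/\delta-h}\,\Theta\Big(\frac{\hat\sigma-1/2-1/(2\delta)}{\alpha\gamma}\Big),\\
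w_{{\rm in}_l}(\sigma)&=-\frac\lambda h\Big((1+f_j(\mathbf e_l))\frac\sigma{m^0}-\frac1n\Big),\\
w_{\rm out}(\sigma)&=-\frac{c_j}{\theta'}\,S\Big(\frac{\hat\sigma-1}\alpha\Big),\\
w_{\rm mirror}(\sigma)&=-w_{\rm out}(2mh+m^0\theta'-\sigma).
\end{aligned}$$

*Step 4: The auxiliary classes oscillate.* The stationary usage under policy $1$ minus that under policy $0$ is $h$ for self, $h/\delta-h$ for loop, and $-h$ for each in$_l$. Both policies have usage $h$ of out and of mirror. Since $\sum_l\big((1+f_j(\mathbf e_l))x_l-1/n\big)=f_j(x)$, we obtain, up to a negligible error,

$$F^j_1-F^j_0=\lambda\Big(f+\Theta\Big(\frac{p-q}\gamma\Big)-\psi(p)\Big).\tag{8}$$

The loads on out and mirror sum to $2mh+m^0\theta'$, up to an error controlled by the radius of $\mathcal O$. Their rewards therefore cancel in each $F^j_k$, up to a negligible error. So, while $|p|\le2$, the vector $F^j$ lies in a compact set that does not depend on $\alpha$, $m$ or $\theta$.

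Let $\gamma'=\gamma\min_{[-2,2]}\psi'$. We have $\psi(P_\pm)=f\pm1$. Thus the bracket in (8) is at most $-\gamma'$ in both cases where (H3) requires $\dot p\le-M$. It is at least $\gamma'$ in the other two cases.

By (3) and compactness, there is $v_0>0$ such that $|V_1|\ge v_0$ whenever $F^j$ is in the compact set, $|F^j_1-F^j_0|\ge\lambda\gamma'/2$ and $z\in[\frac14,\frac34]$. Choose $\alpha\le\min(\frac18,v_0/M)$. As $\dot p=V_1/\alpha$, (H3) follows.

*Step 5: Payoffs of class $0$.* The resources of $H$ contribute $H_l(x)$ to $F^0_l$, up to a negligible error. The $J$ resources in$_l$ contribute at most $4J\lambda/h=\varepsilon$ in absolute value, since $\sigma/m^0\le2$ for small $m$. Out and mirror contribute, up to a negligible error,

$$-c_j\varsigma_{jl}\,S(p-\delta q+d'),\qquad0\le d'\le\frac{2\theta'}{mh\alpha}\le\frac\xi{12},$$

where the last inequality holds for small $\theta$.

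This proves (5) without using Lemma 3, which justifies the constant $L$ in Step 1. Lemma 3 now applies and gives $|\delta q|\le\xi/6$. Hence $|d_{jl}|\le\xi/4$, and (6) follows.

At a stationary $\mu$, the identities (7) hold with $\bar z$ replaced by $z$. The argument of $S$ is then $d'$, so $S$ vanishes and $\|F^0-H(x)\|\le2\varepsilon$. Finally, the loads on the private and self resources determine a stationary $\mu$. The MSNE is unique by Lemma 1. ∎

### C. Proof of Theorem 2

Put $d^c_u=\mu^c_u-x^c_u\eta^c_u$ and $\bar y^c=\sum_ux^c_u\nu^c_u$. Define

$$E=\sum_{c,u}m^c\|d^c_u\|_1,\qquad\Phi=\sum_{c,u,v}m^cx^c_u\rho^c_{uv},\qquad W=\sum_{c,u,v}m^cx^c_u\rho^c_{uv}(F^c_v-F^c_u)\ge0.$$

Payoffs evaluated at $y$ and at $\bar y$ differ by at most $L_rE$. Hence

$$\frac d{dt}U(\bar y)\ge W-2L_rE\,\Phi.\tag{9}$$

Dropping the class index, (1) gives

$$\dot d_u=d_uQ_u-\Big(\sum_v\rho_{uv}\Big)d_u+\sum_v\rho_{vu}(\mu_v-x_v\eta_u).\tag{10}$$

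*Case (a).* All $\eta_u$ equal one positive $\eta$, so $\mu_v-x_v\eta_u=d_v$. Use the norm $|d|^2=\sum_sd(s)^2/\eta(s)$. For zero-sum $d$, irreducibility gives a constant $c_0>0$ with

$$\langle dQ_u,d\rangle=-\frac12\sum_{s\ne s'}\eta(s)Q_u(s,s')\Big(\frac{d(s)}{\eta(s)}-\frac{d(s')}{\eta(s')}\Big)^2\le-c_0|d|^2.$$

The revision terms in (10) do not increase $\sum_u|d_u|$, by the triangle inequality. So $E$ decays exponentially. Since $\Phi$ is bounded, (9) gives $\int_0^\infty W<\infty$.

*Case (b).* The Cauchy–Schwarz and Jensen inequalities give

$$W\ge\sum_{c,u}m^cx^c_u\sum_{v\ne u}\frac{(\rho^c_{uv})^2}{K^c_{uv}}\ge\frac{\Phi^2}K.$$

In (10), each $\mu_v-x_v\eta_u$ has zero sum and $\ell^1$ norm at most $2x_v$. Variation of constants yields

$$E(t)\le2\Lambda(t)+2\int_0^t\Lambda(t-t')\Phi(t')\,dt'.$$

By Young's inequality, $\|E\|_{L^2}\le2\sqrt\tau+2\tau\|\Phi\|_{L^2}$ on every $[0,T]$. Integrating (9), with $I_T=\int_0^TW$, we obtain

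$$(1-4KL_r\tau)\,I_T\le\max U-\min U+4L_r\sqrt{K\tau I_T}.$$

So $W$, $\Phi^2$ and $E^2$ are integrable on $[0,\infty)$.

In both cases, $W$ and $E$ are uniformly continuous in time and therefore tend to zero. Every limit point is stationary, because $E=0$ there. It has no policy in use that another policy beats, because $W=0$. It is thus an MSNE. ∎

### D. Proof of Theorem 3

*Step 1: Two policies.* Any two policies are joined by a sequence of one-state changes. Hence there are policies $u_0,u_1$ that differ at a single state $s_*$ and have stationary distributions $\eta_0\ne\eta_1$. Write

$$a_k=u_k(s_*),\qquad\hat Q=Q_{u_0}/R,\qquad\beta=\phi(\cdot|s_*,a_1)-\phi(\cdot|s_*,a_0)\ne0.$$

The map $d\mapsto d\hat Q$ is Hurwitz on zero-sum vectors. By Lyapunov's theorem, that space has an inner product with $\langle d\hat Q,d\rangle\le-c_0|d|^2$ for some $c_0>0$. Stationarity of $\eta_0$ and $\eta_1$ gives

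$$(\eta_1-\eta_0)\hat Q+\eta_1(s_*)\beta=0,\qquad\text{and hence}\qquad D:=\langle\eta_1-\eta_0,\beta\rangle>0.\tag{11}$$

Step 3 makes all other policies strictly worse than both $u_0$ and $u_1$ at every $\mu$. Under pairwise comparison their total mass cannot increase, so it will be negligible on solutions from $\mathcal O$.

For class $j$, let $\pi$ be the state distribution and let $\chi=y^j[s_*,a_1]$. Up to a negligible error,

$$\dot\pi=R(\pi\hat Q+\chi\beta).\tag{12}$$

*Step 2: Oscillator variables.* Take $b=\frac12\min_k\eta_k(s_*)$. Define $z_-$ and $z_+$ by

$$z_-\eta_1(s_*)=(1-z_+)\eta_0(s_*)=\tfrac32\xi.$$

Then $z_-\le\frac3{16}$ and $z_+\ge\frac{13}{16}$. Let $g$ be nonincreasing and $C^1$, equal to $z_+$ on $(-\infty,-\zeta]$ and to $z_-$ on $[\zeta,\infty)$. With $f=f_j(x)$, the set point $z=g(f)$ is $L_1$-Lipschitz in time, for some $L_1$ independent of $R$.

For a parameter $\delta>0$, put

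$$d=\pi-(1-z)\eta_0-z\eta_1,\qquad q=\langle d,\beta\rangle/\delta,\qquad\Omega=R|\beta|^2/\delta,$$

$$p=\chi-z\eta_1(s_*),\qquad P_+=\pi(s_*)-z\eta_1(s_*),\qquad P_-=-z\eta_1(s_*).$$

For each $x$, the reference initial condition has all of class $j$ using $u_1$, with $d=0$. There, $p=P_+$ and $q=0$. Let $\mathcal O$ be a small relative neighborhood of these points.

By (11) and (12), $\dot d=R(d\hat Q+p\beta)-\dot z(\eta_1-\eta_0)$ up to a negligible error. While $|p|\le2$ and $|q|\le3$, it follows that

$$\tfrac12\tfrac d{dt}|d|^2\le-Rc_0|d|^2+7R\delta+L_1|\eta_1-\eta_0|\,|d|.$$

Therefore both $\|d\|$ and $|\dot q/\Omega-p|$ are at most $C_\phi(\sqrt\delta+L_1/R)$, where $C_\phi$ depends only on the kernel.

Choose $R_0$ with $C_\phi L_1/R_0\le\xi/8$, and fix $R\ge R_0$. The functions $f,P_\pm$ are $L$-Lipschitz with $L=1+L_0+L_1+R$. Choose $\delta$ so small that

$$C_\phi\sqrt\delta\le\frac\xi8,\qquad\Omega\ge\frac{32L}{\xi\zeta},\qquad\frac{\eta_1(s_*)\delta}D\le\frac\xi{12}.$$

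Then (H2) holds. Since $P_+=(1-z)\eta_0(s_*)+d(s_*)$ and $\|d\|\le\xi/4$, so does (H1). Take $\gamma$ and $M$ from Lemma 3.

*Step 3: Resources.* Consider the two affine functions of $y^j$

$$\ell_1=\frac{\langle\pi-\eta_0,\beta\rangle}\delta-\chi,\qquad\ell_2=\chi-\frac{\eta_1(s_*)}D\langle\pi-\eta_0,\beta\rangle.$$

Both vanish at $\nu_{u_0}$. At $\nu_{u_1}$ we have $\ell_2=0$ and $\ell_1=D_1$, where $D_1:=D/\delta-\eta_1(s_*)>0$. Direct substitution gives

$$\ell_1=q-p+D_1z,\qquad\ell_2=p-\frac{\eta_1(s_*)\delta}D\,q.$$

Since $y^j$ has total mass one, every affine $\ell$ can be realized by nonnegative weights whose load is $m(\ell+k_\ell)$, for a constant $k_\ell$. Give each class $j$ the following resources.

- *Loop.* Its weights realize $\ell_1$, and its reward is $-\lambda(\sigma/m-k_{\ell_1})/D_1$. It contributes $-\lambda\ell_1$ to $F^j_{u_1}-F^j_{u_0}$.
- *Input.* Strategy $l$ of class $0$ has weight $1+f_j(\mathbf e_l)$, and the pair $(s_*,a_1)$ has weight one. The reward is $\lambda D_1g(\sigma/m^0-1)/\eta_1(s_*)$. It contributes $\lambda D_1z$ to the same difference, up to a negligible error.
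- *Two outputs.* Their weights in class $j$ realize $\ell_2$ and $-\ell_2$. Strategy $l$ of class $0$ uses the one realizing $\varsigma_{jl}\ell_2$, with weight $\theta$. The rewards are $-(c_j/\theta)\,S(\sigma/m-k_{\pm\ell_2})$. They contribute nothing to the difference.
- *Penalty.* Every state-action pair used by neither $u_0$ nor $u_1$ has weight one, and the reward is a negative constant.

Choose $\lambda>0$ so small that the inputs contribute at most $\varepsilon$ in total to each $F^0_l$. After choosing $m$, take $\theta\le m\xi/12$. Next choose the penalty so large that $u_0$ and $u_1$ strictly dominate all other policies, with a margin that survives small $\iota$. This is possible because, by irreducibility, every other policy uses a penalized pair with positive stationary probability.

Formula (5) now holds, and $|d_{jl}|\le\xi/4$ whenever $|q|\le2$. Also, up to a negligible error,

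$$F^j_{u_1}-F^j_{u_0}=\lambda(p-q).\tag{13}$$

*Step 4: Verification of (H3).* We always have $P_-\le p\le P_+$, because $0\le\chi\le\pi(s_*)$.

Suppose $q+\gamma\le p\le P_+-\gamma$. Then $\mu^j[s_*,u_0]\ge\gamma/2$, and (13) shows that $u_1$ beats $u_0$ by at least $\lambda\gamma/2$. By compactness of the range of $F^j$, the switching rate from $u_0$ to $u_1$ is at least $\kappa v_0$, with $v_0>0$ independent of $\kappa$. The reverse rate is zero. State transitions change $\chi$ at rate at most $R$. Choosing the radius of $\mathcal O$ after $\kappa$, the revisions of all other policies change $\chi$ at rate at most one. Hence

$$\dot p\ge\kappa v_0\gamma/2-R-L_1-1\ge M$$

for all sufficiently large $\kappa$. The case $P_-+\gamma\le p\le q-\gamma$ is symmetric. Lemma 3 applies, and (6) follows.

*Step 5: The equilibrium.* At an MSNE, class $j$ uses only $u_0$ and $u_1$, so $\ell_2=0$. The arguments of $S$ then lie in $[0,\xi/12]$, which gives $\|F^0-H(x)\|\le2\varepsilon$. The loop load determines the share of $u_1$, since $D_1>0$, and the private loads determine $x$. The MSNE is unique by Lemma 1. ∎
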